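# False Alarm and Detection Probabilities of the Regularized Adaptive Normalized Matched Filter in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive normalized matched filter (ANMF) built on the regularized sample covariance matrix (RSCM) or the regularized Tyler estimator (RTE). Kammoun, Couillet, Pascal and Alouini showed that its statistic is asymptotically Rayleigh or Rice distributed when the dimension $N$ and the sample size $n$ grow proportionally and the clutter covariance is bounded. They asked how to connect this regime with the classical one, where $N$ is fixed. We answer this question with one deterministic formula, which gives the false alarm and detection probabilities with relative error $O(n^{-1+\varepsilon})$, from $N=2$ to $N\gg n$.

The formula holds for every positive definite covariance once an effective dimension tends to infinity, however slowly. It also holds in bounded dimension for well-conditioned covariances. The exponent $1$ is optimal. As consequences, we obtain the Rice approximation with a rate, and we validate the data-driven design of the ANMF-RTE without any bound on the clutter spectrum.

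## I. Introduction

Adaptive radar detection requires an estimate of the clutter covariance from $n$ target-free vectors of dimension $N$. When these are scarce, the estimate is regularized. The RSCM is the usual choice in Gaussian clutter, and the RTE [3], [4] in impulsive clutter. Inserting either one in the normalized matched filter [2] gives a detector whose performance depends on the unknown covariance and on a regularization parameter $\rho$.

Building on [5], [6], Kammoun et al. [1] described this dependence by Rayleigh and Rice laws. They assume that $N/n\to c\in(0,\infty)$, that the trace-normalized covariance has bounded norm, and that $\rho$ stays away from zero. Their error term is an additive $o(1)$. This excludes small arrays and dominant low-rank clutter, and it says little about small false alarm rates. For fixed $N$ the known approximations have a different form [7], [8]. Connecting the two regimes is the open question that concludes [1].

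Later detection results treat nonlinear shrinkage with a random steering vector [9] and the diagonally loaded matched filter [10], again with proportional growth and bounded spectra. The weights of Tyler-type estimators are known to concentrate [11]–[13], with constants that depend on $N/n$ and, under regularization, on the spectrum. Dimension-free approximations exist for ridge regression [14], [15], but they cover neither the RTE nor the law of the ANMF statistic.

We prove that one rule covers both regimes and those in between. *The adaptive detector behaves like a nonadaptive one built on the population version of its estimator, with the target power and the threshold both multiplied by an explicit loss factor.* This extends the Reed–Mallett–Brennan rule [16].

The proof uses standard leave-one-out resolvent arguments, with errors measured relative to the covariance as in [14], [15]. Controlling Tyler's weights through the sup norm of an inverse Jacobian is an idea of [11], also used in [12]. Here the Jacobian can be arbitrarily close to singular. We handle this by combining Dobrushin's coefficient [17] with an exact trace identity. A second use of this argument shows that the bias of the RTE is of order $n^{-1+\varepsilon}$ in every dimension.

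Section II sets the problem and Section III states the main theorem. Section IV derives the Rice approximation and the design. Section V examines sharpness. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $Q_1$ the Marcum function. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

In a moment version of the notation of [18], $X\prec w$ or $X=O_\prec(w)$ means that $(\mathbb E|X|^k)^{1/k}\le n^\varepsilon w$ for all $k,\varepsilon>0$ and large $n$, uniformly in indices and deterministic vectors. This relation is stable under sums, products and expectations. Finally,
$$X=x_0+\mathcal S(w)\quad\text{means}\quad \|X-x_0\|\prec w/\sqrt n\ \text{ and }\ \|\mathbb EX-x_0\|\prec w/n .$$

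## II. Problem Statement

Let $N\ge2$, let $C$ be positive definite, and let $p\ne0$ be the steering vector. We observe
$$y=\alpha p+\sqrt\tau\,C^{1/2}g,\qquad x_i=\sqrt{\tau_i}\,C^{1/2}g_i\quad(1\le i\le n),$$
where $g,g_1,\dots,g_n$ are independent $\mathcal{CN}(0,I_N)$ vectors. The texture $\tau>0$ is independent of all other variables. We test $H_0:\alpha=0$ against $H_1:\alpha\neq0$.

For $\rho\in(0,1)$, the RSCM and the RTE are
$$\hat R=\frac{1-\rho}{n}\sum_i x_ix_i^*+\rho I,\qquad 
\hat C=\frac{(1-\rho)N}{n}\sum_i\frac{x_ix_i^*}{x_i^*\hat C^{-1}x_i}+\rho I .$$
The second equation almost surely has a unique positive definite solution if $(1-\rho)N<n$ [3], [4]. For the RSCM we take $\tau_i=1$. For the RTE the $\tau_i>0$ cancel and may depend on the $g_i$, so all elliptical secondary data are covered.

Write
$$T(M;y)=\frac{|p^*M^{-1}y|}{\sqrt{p^*M^{-1}p\;y^*M^{-1}y}},\qquad F=\frac{T^2}{1-T^2}.$$
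With $\hat M$ equal to $\hat R$ or $\hat C$, the object of study is
$$P_n(\alpha,\phi)=\mathbb P\big[F(\hat M;y)>\phi\big].$$
It is the false alarm probability for $\alpha=0$ and the detection probability otherwise.

## III. Performance of the ANMF-RSCM and the ANMF-RTE: Arbitrary Dimension

### A. Background

We attach two deterministic matrices $\Sigma$ and $\Theta$ to each estimator.

For the RSCM, let $s>0$ be the unique solution of
$$s\Big(1-\frac1n\operatorname{tr}C(C+sI)^{-1}\Big)=\frac{\rho}{1-\rho},$$
and set $\Sigma=C+sI$ and $\Theta=I-s\Sigma^{-1}$.

For the RTE, let $\Sigma$ be the positive definite solution of
$$\Sigma=(1-\rho)N\,\mathbb E\frac{x_1x_1^*}{x_1^*\Sigma^{-1}x_1}+\rho I ,$$
and set $\Theta=I-\rho\Sigma^{-1}$. This solution exists, is unique, and has the same eigenvectors as $C$ [8, Sec. II].

In both cases the eigenvalues of $\Theta$ lie in $(0,1)$. Define
$$d=\operatorname{tr}\Theta,\qquad \ell=1-\frac1n\operatorname{tr}\Theta^2,\qquad D=\max\Big\{d,\frac{\operatorname{tr}C}{\|C\|}\Big\}.$$
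These are the number of degrees of freedom, the loss factor and the effective dimension. For the RTE, $d=(1-\rho)N$ whatever $C$ is.

### B. False alarm and detection probabilities

Our approximation is
$$\bar P(\alpha,\phi)=\mathbb P\Big[F\big(\Sigma;\sqrt\ell\,\alpha p+\sqrt\tau\,C^{1/2}g\big)>\ell\phi\Big].\tag{1}$$
Given $\tau$, it is the probability that an explicit Gaussian quadratic form is positive. In particular, the matrix
$$C^{1/2}\Big((1+\ell\phi)\frac{\Sigma^{-1}pp^*\Sigma^{-1}}{p^*\Sigma^{-1}p}-\ell\phi\,\Sigma^{-1}\Big)C^{1/2}$$
has one positive eigenvalue $\lambda_1$ and negative eigenvalues $-\lambda_2,\dots,-\lambda_N$, and
$$\bar P(0,\phi)=\prod_{j\ge2}(1+\lambda_j/\lambda_1)^{-1}.$$

We let $n\to\infty$. The parameters $N,C,p,\rho,\phi$ and the law of $\tau$ may all depend on $n$.

**Assumption A-1.** For a fixed $\kappa>0$ we have $d\le(1-\kappa)n$, and one of the following holds:

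- (a) $D\to\infty$, at any rate;
- (b) $N$ and the condition number of $C$ are bounded.

**Assumption A-2.** The level $\eta=\bar P(0,\phi)$ satisfies $\log(1/\eta)=O(\log n)$. In case (a), also $\log(1/\eta)=o(D)$.

The regime of [1] satisfies A-1(a) with $D\asymp n$. For the RSCM, the bound on $d$ follows there from $1-d/n\ge\rho/(\rho+\operatorname{tr}C/n)$. Assumption A-2 admits every fixed level, and every polynomially small level when $D\gg\log n$.

**Theorem 1 (False alarm and detection probabilities).** *Under A-1 and A-2, for both estimators and every $\varepsilon>0$,*
$$\sup_{\alpha\in\mathbb C}\left|\frac{P_n(\alpha,\phi)}{\bar P(\alpha,\phi)}-1\right|=O(n^{-1+\varepsilon}).$$

*Proof:* See Appendix C.

Since the sequences are arbitrary, the theorem has a uniform form. Given $\varepsilon,\kappa,\eta$, there are $D_0$ and $K_0$ such that the error is at most $K_0n^{-1+\varepsilon}$ for all $N,n,C,p,\rho$ with $d\le(1-\kappa)n$ and $D\ge D_0$. Otherwise, counterexamples for $D_0=K_0=1,2,\dots$ would have $n\to\infty$ and would contradict case (a). In the same way, a bound on the condition number gives a constant valid for all $N\ge2$.

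The theorem rests on the following description of the estimators. Put
$$|b|_\Theta=(b^*\Theta b)^{1/2},\qquad \vartheta=\sqrt{(1+d)/n}.$$

**Proposition 2.** *Under A-1, there is a positive definite random matrix $\Gamma$, equal w.o.p. to a multiple of $\Sigma^{1/2}\hat M^{-1}\Sigma^{1/2}$, such that $\|\Gamma-I\|\prec\vartheta$ and*
$$b^*\Gamma b'=b^*b'+\mathcal S(|b|_\Theta|b'|_\Theta),\tag{2}$$
$$b^*\Gamma\Lambda\Gamma b=b^*\Lambda b+\frac{\operatorname{tr}\Theta\Lambda}{n\ell}|b|_\Theta^2+\mathcal S(|b|_\Theta^2).\tag{3}$$
*Here $b,b',\Lambda$ are deterministic, and $\Lambda$ is real and diagonal in an eigenbasis of $C$, with $\|\Lambda\|\le2$.*

*Proof:* See Appendices A and B.

## IV. Optimal Design: Arbitrary Clutter Covariance

When $D$ is large, (1) simplifies. For the RTE, define $s>0$ by $\operatorname{tr}C(C+sI)^{-1}=d$. For the RSCM this identity already holds. With $Q=(C+sI)^{-1}$ and $\ell_s=1-\frac1n\operatorname{tr}(CQ)^2$, set
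$$\sigma^2(\rho)=\frac{p^*CQ^2p}{\ell_s\,d\;p^*Qp},\qquad f(\rho)=\ell_s\frac{(p^*Qp)^2}{p^*CQ^2p}.$$

**Corollary 3 (Rice approximation).** *Assume A-1(a) and let $\nu=\min(n,D)$. For both estimators, uniformly in $\alpha$ and in bounded $r\ge0$,*
$$\mathbb P\big[T(\hat M;y)>r\sigma(\rho)\big]=\mathbb E\,Q_1\Big(|\alpha|\sqrt{2f(\rho)/\tau},\sqrt2\,r\Big)+O(\nu^{-1+\varepsilon}).$$
*This remains true when $g$ is replaced by $\sqrt N g/\|g\|$ in $y$, hence for every elliptical test cell.*

*Proof:* See Appendix D.

With $c$ read as $N/n$, the parameters of [1] are $\sigma_N^2=N\sigma^2/2$ and $g^2(p)=2|\alpha|^2f/\tau$. Corollary 3 therefore gives the formulas of [1] with error $O(n^{-1+\varepsilon})$ in their regime, and extends them to all of A-1(a).

We next consider the design of the ANMF-RTE. In our normalization, the estimators of [1], [6] are
$$\hat\sigma^2=\frac{1-\rho\,p^*\hat C^{-2}p/p^*\hat C^{-1}p}{d(1-d/n)},\qquad
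\hat f=\frac{(1-d/n)\big(\frac1N\operatorname{tr}\hat C-\rho\big)\,p^*\hat C^{-1}p}{d\,\hat\sigma^2}.$$
Given a finite set $\mathcal R$ of parameters and a fixed level $\eta$, the design has two steps:

- Choose $\hat\rho\in\mathcal R$ maximizing $\hat f$.
- Declare a target if $T(\hat C(\hat\rho);y)>\hat\sigma(\hat\rho)\sqrt{\log(1/\eta)}$.

**Corollary 4.** *Suppose that $|\mathcal R|\le n^{O(1)}$ and that A-1(a) holds uniformly on $\mathcal R$. Let $\nu$ be the minimum of $\min(n,D)$ over $\mathcal R$. Then, uniformly in $\alpha$, a target is declared with probability*
$$\max_{\rho\in\mathcal R}\mathbb E\,Q_1\Big(|\alpha|\sqrt{2f(\rho)/\tau},\sqrt{2\log(1/\eta)}\Big)+O(\nu^{-1/2+\varepsilon}).$$
*In particular, the false alarm probability is $\eta+O(\nu^{-1/2+\varepsilon})$.*

*Proof:* See Appendix D.

## V. Accuracy and Limits of Validity

Consider the RTE with $C=I$ and fixed $\rho$. Then $\ell=1-(1-\rho)^2N/n$ and $\bar P(0,\phi)=(1+\ell\phi)^{-(N-1)}$. Take $N\asymp\sqrt n$ and $\phi=1/N$.

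The Rayleigh formula $\exp(-\ell N\phi/(1+\phi))$ differs from $\bar P$ by order $1/N$. The fixed-dimension limit $(1+\phi)^{-(N-1)}$ differs from it by order $N/n$. Both therefore have errors of order $n^{-1/2}$, while (1) has error $O(n^{-1+\varepsilon})$. This example also shows that the exponent in Corollary 3 is optimal.

The next result shows that the exponent in Theorem 1 is optimal, and that the alternative (a)/(b) cannot simply be deleted.

**Proposition 5.** *Consider the RTE with $N=2$ and $p=(1,0)^T$.*

1. *If $C=I$ and $\rho=1/4$, then $P_n(0,1)-\bar P(0,1)=\frac{5}{96n}+o(1/n)$.*
2. *If $C=\operatorname{diag}(1,t)$ and $\rho=1/2$, then for every $n\ge2$ there are thresholds $\phi_t$ with $\bar P(0,\phi_t)=1/2$ and $P_n(0,\phi_t)\to0$ as $t\to0$.*

*Proof:* See Appendix E.

## VI. Conclusion

The fixed-dimension and proportional descriptions of the regularized ANMF are two limits of formula (1). The first corresponds to $\ell\to1$, and the second to concentration of the denominator of the statistic. Keeping both effects gives a relative error $O(n^{-1+\varepsilon})$ from bounded to arbitrarily large dimension. We have not removed the factor $n^\varepsilon$ or treated $d/n\to1$. Ill-conditioned clutter of small effective dimension also remains open, and Proposition 5 shows that it can behave differently.

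## Appendix A: Proof of Proposition 2 for the RSCM

We analyze a model that coincides with the RSCM and approximates the RTE. Work in an eigenbasis $(e_j)$ of $C$ and put
$$h=d/n,\qquad R=I-\Theta,\qquad A=\frac{\Sigma^{-1}C}{\operatorname{tr}\Sigma^{-1}C},\qquad\delta=\|A\|.$$
The diagonal entries of $\Theta,R,A$ are $\theta_j,\bar\theta_j,a_j$. Note that $\ell\ge1-h\ge\kappa$ and $a_j\propto C_{jj}\bar\theta_j$.

Let $S=g^*Ag$. Set $u=A^{1/2}g$ for the RSCM and $u=A^{1/2}g/\sqrt S$ for the RTE. Its coordinates are $u(j)$, and $u_i$ is defined likewise from $g_i$. In both cases $d\,\mathbb Euu^*=\Theta$. Define
$$z_i=\sqrt{\tfrac{h}{1-h}}\,u_i,\qquad Z=[z_1,\dots,z_n],\qquad G=(R+ZZ^*)^{-1}.$$
For the RSCM, $G$ is a multiple of $\Sigma^{1/2}\hat R^{-1}\Sigma^{1/2}$, and we take $\Gamma=G$. The law of $u$ is invariant under diagonal unitary matrices. Hence the expectations of $G$ and of the similar matrices below are diagonal.

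**Lemma 6.** *Let $c,c',X$ and the diagonal matrix $\Lambda$ be deterministic.*

1. *$\delta\le2/D$ and $\operatorname{cond}A\le\operatorname{cond}C$. In particular, $h\delta\le2/n$ and $\delta\vartheta^2\le3/n$.*
2. *Let $m_{jk}=\mathbb E|u(j)u(k)|^2/(1+1_{j=k})$. The ratios $\theta_j/(da_j)$ and $m_{jk}/(a_ja_k)$ are $\asymp1$ and equal $1+O(\delta)$.*
3. *$\|u\|\prec1$, $\sqrt d\,c^*u\prec|c|_\Theta$, and $u^*\Lambda u-d^{-1}\operatorname{tr}\Theta\Lambda\prec\sqrt\delta\|\Lambda\|$. For some constant $c_0>0$, $\mathbb P(\sqrt d|c^*u|\ge c_0|c|_\Theta)\ge0.9$.*
4. *The form*
$$\mathcal C(X,c,c')=d\,\mathbb E[(u^*Xu)(c^*u)(u^*c')]-d^{-1}\operatorname{tr}(\Theta X)\,c^*\Theta c'$$
*is $O(\delta\|X\||c|_\Theta|c'|_\Theta)$.*
5. *For the RTE, $(u^*\Xi u)^{-1}\prec1$ for a deterministic choice of $\Xi\in\{\Theta,R\}$.*

*Proof:* For the RSCM, $\theta_j=da_j$. For the RTE,
$$\theta_j=da_j\,\mathbb E\frac{|g(j)|^2}{S}=d\int_0^\infty\frac{a_j}{1+ta_j}\,\frac{dt}{\det(I+tA)},$$
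and Cauchy–Schwarz gives $\mathbb E[|g(j)|^2/S]\ge1/(1+a_j)$. In both cases, therefore, $da_j\le2$ and $\theta_j$ increases with $a_j$. If $a_1=\delta$, it follows that $C_{11}=\|C\|$ and $a_j/a_1\ge C_{jj}/C_{11}$. This proves item 1.

For the RSCM, items 2 and 3 are Gaussian moment bounds. For the RTE in case (b), they follow from $a_j\asymp1$ and $\|u\|=1$.

In case (a), $\delta\to0$. If $0\le\beta_j\le\delta$ and $\sum\beta_j\ge1/2$, then
$$\mathbb E\exp\Big(-t\sum\beta_j|g(j)|^2\Big)\le(1+t\delta)^{-1/(2\delta)}.$$
So every fixed negative moment of such a sum, and in particular of $S$, is eventually bounded. Moreover $S-1$ is $O(\sqrt\delta)$ in every $L^k$, and $\mathbb E[\omega(S-1)]=O(\delta)$ for $\omega=|g(j)|^2$ or $|g(j)g(k)|^2$. Expanding $S^{-1}$ and $S^{-2}$ at $1$ gives item 2. Item 3 then follows from the Gaussian case.

Phase invariance gives
$$\mathbb E[(u^*Xu)(c^*u)(u^*c')]=\sum_{j,k}m_{jk}\big(X_{jj}\bar c_kc'_k+\bar c_jX_{jk}c'_k\big).$$
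Item 4 follows from item 2 and the bounds $\|A^{1/2}XA^{1/2}\|\le\delta\|X\|$ and $\|A^{1/2}XA^{1/2}\|_F\le\|X\|$.

For item 5, choose $\Xi$ with $\operatorname{tr}A\Xi\ge1/2$. In case (a), use the negative moments above. In case (b), both $\Theta$ and $R$ have bounded condition number, so the eigenvalues of $\Xi$ are bounded below. ∎

Call *word* a product $W=G\Lambda_1G\cdots\Lambda_{m-1}G$ with $m\le3$ and each $\Lambda_k$ as in Proposition 2. Let $W^0$ be obtained by replacing $G$ by $I$. A subscript $i$ on $G$ or $W$ means that column $i$ of $Z$ is deleted.

From now on $u=u_1$. With $q=1+h(u^*G_1u-1)\ge\kappa$, the Sherman–Morrison formula gives
$$G=G_1-\frac hqG_1uu^*G_1,\qquad Gz_1=\frac{1-h}{q}G_1z_1.\tag{4}$$

**Lemma 7.** *We have $\|G\|+\|Z\|\prec1$, $\|W-W^0\|\prec\vartheta$ and $q-1\prec n^{-1/2}$. For deterministic $b,b'$,*
$$\|(W-W^0)b\|+\|Z^*Wb\|\prec|b|_\Theta,\tag{5}$$
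$$b^*(W-W_i)b'\prec\frac{|b|_\Theta|b'|_\Theta}{n},\qquad b^*(W-\mathbb EW)b'\prec\frac{|b|_\Theta|b'|_\Theta}{\sqrt n},\tag{6}$$
$$hu^*W_1u=\tfrac1n\operatorname{tr}(\Theta\,\mathbb EW)+O_\prec(n^{-1/2}),\tag{7}$$
$$b^*(G-I)b'\prec\frac{|b|_\Theta|b'|_\Theta}{\sqrt n},\qquad|(W-W^0)b|_\Theta\prec\vartheta|b|_\Theta.\tag{8}$$
*These estimates persist after deletion of a bounded number of columns.*

*Proof:* We use two known bounds on a sample covariance $\hat\Theta$ of $n$ i.i.d. vectors $Y_i$ with second moment $\Theta\preceq I$.

- If $\|Y_i\|^2\le d$, then $\mathbb P(\|\hat\Theta-\Theta\|\ge t)\le4n^2e^{-nt^2/(16d+8dt)}$ [19, Lemma 1].
- If the $Y_i$ are centered Gaussian, every $L^k$ norm of $\|\hat\Theta-\Theta\|$ is $O(\sqrt{\operatorname{tr}\Theta/n}+\operatorname{tr}\Theta/n)$ [20].

With $Y_i=\sqrt d\,u_i$, they give $\|ZZ^*-\Theta\|\prec\sqrt h$, and so $\|Z\|\prec1$.

The set $J=\{j:\theta_j>1-\kappa/2\}$ has at most $(1-\kappa/2)n$ elements. Let $s_J$ be the least singular value of the rows $J$ of $[g_1,\dots,g_n]$. Classically, $n/s_J^2$ is bounded outside an exponentially small event. Also $s_J^{-2}$ is at most the trace of an inverse Wishart matrix, whose diagonal entries are inverse Gamma variables. Hence $n/s_J^2\prec1$.

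For $c$ supported on $J$, we have $\|c\|^2\lesssim(n/s_J^2)(1+\max_ig_i^*Ag_i)\|Z^*c\|^2$. Outside $J$, we have $\bar\theta_j\ge\kappa/2$. Splitting an arbitrary vector accordingly and using $\|Z\|\prec1$ gives $\|G\|\prec1$.

Now $G-I=-G(ZZ^*-\Theta)$ and $\|Z^*b\|\prec|b|_\Theta$. Telescoping gives $\|W-W^0\|\prec\vartheta$ and (5). These arguments are unaffected by deleting a few columns.

Insert (4) in each factor of $W$. Every term of $b^*(W-W_1)b'$ begins with a factor $b^*W'_1z_1$ and ends with a factor $z_1^*W''_1b'$, for some words $W',W''$. By independence and (5), these are $O_\prec(|b|_\Theta/\sqrt n)$ and $O_\prec(|b'|_\Theta/\sqrt n)$. This proves the first bound in (6), and Burkholder's inequality gives the second. For (7), apply (6) conditionally on $u$, then Lemma 6(3), noting that $h\sqrt\delta\lesssim n^{-1/2}$.

It remains to locate $\mathbb EG$. From $(R+ZZ^*)G=I$ and (4),
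$$I-R\,\mathbb EG=d\,\mathbb E[uu^*G_1/q].\tag{9}$$
Let $1/\beta=1-h+\frac1n\operatorname{tr}(\Theta\,\mathbb EG)$, so that $\kappa\le1/\beta\prec1$. By (7), $q=1/\beta+O_\prec(n^{-1/2})$. The diagonal of (9) then gives
$$(\bar\theta_j+\beta\theta_j)\,\mathbb EG_{jj}=1+O_\prec(\theta_j/\sqrt n).$$
Substituting in the definition of $\beta$,
$$1=(1-h)\beta+\frac1n\sum_j\frac{\beta\theta_j}{\bar\theta_j+\beta\theta_j}+O_\prec(n^{-1/2}).$$
The main term on the right equals $1$ at $\beta=1$ and has derivative at least $\kappa$. Thus $\beta-1\prec n^{-1/2}$ and $\mathbb EG_{jj}-1\prec\theta_j/\sqrt n$. This gives the bound on $q$ and the first part of (8).

Summing over coordinates yields $|(G-I)b|_\Theta\prec\vartheta|b|_\Theta$. For a general word, write each $G$ as $I+(G-I)$. Terms with two or more factors $G-I$ are bounded using (5) and $\|G-I\|\prec\vartheta$. ∎

The next lemma supplies the extra factor $n^{-1/2}$ needed for expectations.

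**Lemma 8.** *Let $c=W_1b$ and $c'=W_1'b'$, where $W,W'$ are words or the identity, with at most three factors $G$ in total. Let $X$ be a function of $u_2,\dots,u_n$ such that $\mathbb EX=0$, $\|X\|\prec\vartheta$ and $X_{jj}\prec n^{-1/2}$. Then*
$$d\,\mathbb E[(u^*Xu)(c^*u)(u^*c')]\prec|b|_\Theta|b'|_\Theta/n .$$

*Proof:* Integrate over $u$ first. The term $\mathbb E[d^{-1}\operatorname{tr}(\Theta X)\,c^*\Theta c']$ is a covariance, and it has the required size by (6). The other term is $\mathbb E\,\mathcal C(X,c,c')$. It vanishes if $c,c'$ are replaced by $W^0b,W'^0b'$. By Lemma 6(4) and (8), this replacement costs $O_\prec(\delta\vartheta^2|b|_\Theta|b'|_\Theta)$. ∎

Let $K=G\Lambda G$. For $Y=G$ or $K$, apply Lemma 8 to $Y_1-\mathbb EY_1$ and Lemma 6(4) to $\mathbb EY_1$. Since $h\delta\le2/n$,
$$hd\,\mathbb E[(u^*Y_1u)(c^*u)(u^*c')]=\tfrac1n\operatorname{tr}(\Theta\,\mathbb EY)\,\mathbb E[c^*\Theta c']+O_\prec(|b|_\Theta|b'|_\Theta/n).\tag{10}$$

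Put $m=\frac1n\operatorname{tr}\Theta(\mathbb EG-I)$. Insert $1/q=1-(q-1)+O_\prec(1/n)$ in (9) and use (10). This gives
$$\mathbb EG_{jj}-1=\theta_jm+O_\prec(\theta_j/n).$$
Multiplying by $\theta_j/n$ and summing gives $\ell m\prec1/n$. Hence $\mathbb EG_{jj}-1\prec\theta_j/n$, which proves (2) for $G$.

Next, $\Lambda G=RK+ZZ^*K$, so (4) gives
$$\Lambda\,\mathbb EG=R\,\mathbb EK+d\,\mathbb E\Big[\frac{uu^*K_1}{q}-\frac{hu^*K_1u}{q^2}\,uu^*G_1\Big].$$
Let $\lambda=\frac1n\operatorname{tr}(\Theta\,\mathbb EK)$. By (7),
$$hu^*K_1u/q^2=hu^*K_1u-2\lambda(q-1)+O_\prec(1/n).$$
By (10) and $m\prec1/n$, the terms containing $q-1$ contribute $O_\prec(\theta_j/n)$ to entry $(j,j)$. The remaining terms give
$$\mathbb EK_{jj}=\Lambda_{jj}+\lambda\theta_j+O_\prec(\theta_j/n).$$
Multiplying by $\theta_j/n$ and summing gives $\lambda=\operatorname{tr}(\Theta\Lambda)/(n\ell)+O_\prec(1/n)$. Together with (6), this proves (3) for $G$, for both laws of $u$. ∎

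## Appendix B: Proof of Proposition 2 for the RTE

Here $\|u_i\|=1$. For $v\in\mathbb R^n$ and $V=\operatorname{diag}(v)$, let
$$\Gamma(v)=(R+Ze^VZ^*)^{-1},\qquad H(v)=e^{V/2}Z^*\Gamma(v)Ze^{V/2}.$$
If $H_{ii}(v)=h$ for all $i$, then $\Gamma(v)=\Sigma^{1/2}\hat C^{-1}\Sigma^{1/2}$. For every $v$ we have $0\preceq H\preceq I$ and
$$\operatorname{tr}H-d=-\operatorname{tr}R(\Gamma(v)-I),\qquad H-H^2=e^{V/2}Z^*\Gamma(v)R\,\Gamma(v)Ze^{V/2}.\tag{11}$$
For $\|v\|_\infty\le1$, two uses of the resolvent identity give
$$\Gamma(v)=G-GZ(V+\mathcal E)Z^*G,\qquad\|\mathcal E\|\lesssim\|v\|_\infty^2.\tag{12}$$

The Jacobian of the diagonal of $H$ is
$$\partial H_{ii}/\partial v_j=H_{ii}(1_{i=j}-P_{ij}),\qquad P_{ij}=|H_{ij}|^2/H_{ii}.$$
It is symmetric and, by (11), strictly diagonally dominant. It is therefore positive definite, and the diagonal of $H$ determines $v$.

**Lemma 9.** *Let $P$ be a nonnegative square matrix with row sums at most $1$, and put $P_{i0}=1-\sum_{j\ge1}P_{ij}$. Suppose that the overlaps $\sum_{j\ge0}\min(P_{ij},P_{kj})$ are at least $\omega>0$ for all $i,k$. If $x$ is real and $\bar x$ is a convex combination of its entries, then*
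$$\|x\|_\infty\le\big(2\|x-Px\|_\infty+|\bar x|\big)/\omega .$$

*Proof:* Let $L=\max_ix_i-\min_ix_i$. The entries of $x$, together with $x_0=0$, lie in an interval of length $L+|\bar x|$. Comparing the two extreme rows gives
$$L\le2\|x-Px\|_\infty+(1-\omega)(L+|\bar x|).$$
Since $\|x\|_\infty\le L+|\bar x|$, the claim follows. ∎

**Lemma 10.** *There is a constant $c_1>0$ such that, for each deterministic $b$, w.o.p. at least $3n/4$ indices $j$ satisfy $\sqrt n|z_j^*Gb|\ge c_1|b|_\Theta$. This persists after deletion of a bounded number of columns.*

*Proof:* Let $|b|_\Theta=1$. Take a smooth $\psi:\mathbb C\to[0,1]$ equal to $0$ for $|x|\le c_1$ and to $1$ for $|x|\ge2c_1$. Put $Y=\frac1n\sum_j\psi(\sqrt n\,z_j^*Gb)$.

By (8), $|G_jb|_\Theta\ge|b^*\Theta G_jb|\ge1/2$ w.o.p. Thus (4) and Lemma 6(3) give $\mathbb EY\ge0.85$ if $c_1$ is small.

Define $Y_i$ in the same way without column $i$. For $j\ne i$, the argument of $\psi$ changes by $\zeta\,z_j^*G_iz_i$, where $\zeta\prec1$ does not depend on $j$. The linear Taylor term of $Y-Y_i$ is
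$$n^{-1/2}\operatorname{Re}(\zeta\,x^*Z_{-i}^*G_iz_i),$$
where $Z_{-i}$ omits column $i$, and $x$ is independent of $z_i$ with $\|x\|\lesssim1$. This term is $O_\prec(1/n)$. So are the quadratic remainder and the term $j=i$. Burkholder's inequality gives $Y-\mathbb EY\prec n^{-1/2}$. ∎

Let $v$ be the solution of $H_{ii}(v)=h$ if it exists with $\|v\|_\infty\le1$, and let $v=0$ otherwise. Set $\Gamma=\Gamma(v)$ and $\Delta=\operatorname{tr}R\Theta$. By (12) and Hölder's inequality, the exceptional events below do not affect the moment bounds.

**Lemma 11.** *The solution exists w.o.p., and $\|v\|_\infty\prec n^{-1/2}$. There is a matrix $\Gamma'$, depending only on $u_2,\dots,u_n$, such that $\|\Gamma'-I\|\prec\vartheta$ and*
$$b^*(\Gamma-\Gamma')b'\prec|b|_\Theta|b'|_\Theta/n,\qquad v_1=-u^*(\Gamma'-I)u+O_\prec(1/n).$$

*Proof:* Fix a small $\varepsilon>0$. By (4), (8) and (11),
$$H_{ii}(0)=h\big(1+O_\prec(n^{-1/2})\big),\qquad\operatorname{tr}H(0)-d\prec\Delta/\sqrt n.\tag{13}$$

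*Step 1: bounds on the Jacobian.* We claim that w.o.p., throughout the region $\|v\|_\infty\le n^{-1/4}$, the overlaps of $P$ are at least $n^{-\varepsilon}$ and $\operatorname{tr}(H-H^2)\gtrsim\Delta$.

At $v=0$, (4) and (11) give, w.o.p.,
$$P_{ij}\gtrsim|z_j^*G_iu_i|^2\quad(j\neq i),\qquad P_{i0}\gtrsim|u_i^*RG_iu_i|^2 .$$
If $\Xi=R$ in Lemma 6(5), then (8) gives $P_{i0}\ge n^{-\varepsilon/2}$ for all $i$. If $\Xi=\Theta$, apply Lemma 10 to $G_i$ with $b=u_i$, conditionally on $u_i$. Each row then has $3n/4$ entries of size at least $n^{-1-\varepsilon/2}$. In either case the overlaps are at least $n^{-\varepsilon/2}/2$.

Also at $v=0$, we have $\operatorname{tr}(H-H^2)=\sum_j\bar\theta_j\|Z^*Ge_j\|^2$. By Lemma 10, for each $j$, $\|Z^*Ge_j\|^2\gtrsim\theta_j$ w.o.p. Apply Markov's inequality to the total weight $\sum\bar\theta_j\theta_j$ of the failing indices. This gives the trace bound, however large $N$ is.

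By (12), passing from $0$ to $v$ changes column $i$ of $H$ by $O(\|v\|_\infty\sqrt{H_{ii}(0)})$ in norm. It multiplies $H_{ii}$ and $\operatorname{tr}(H-H^2)$ by $1+O(\|v\|_\infty)$. Each row of $P$ therefore moves by $O(\|v\|_\infty)$ in $\ell^1$, and the claim follows.

*Step 2: solving for the weights.* Given a starting point $v^0$ with $\|v^0\|_\infty\le n^{-1/3}$ and a target $h_*$, let $f_i=h_*-H_{ii}(v^0)$. Solve $\frac{d}{dt}H_{ii}(v(t))=f_i$ for $t\in[0,1]$. Summing over $i$ gives
$$\sum_j(H-H^2)_{jj}\,\dot v_j=\sum_if_i .$$
This controls a convex combination of the $\dot v_j$. In the region of Step 1, Lemma 9 then yields
$$\|\dot v\|_\infty\lesssim n^\varepsilon\Big(\frac{\|f\|_\infty}{h}+\frac{|\sum_if_i|}{\Delta}\Big).\tag{14}$$
If the right side is at most $n^{-1/3}$, the path stays in that region and reaches the target. For $v^0=0$ and $h_*=h$, (13) gives existence and $\|v\|_\infty\prec n^{-1/2}$.

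*Step 3: removing one sample.* The same argument applies to columns $2,\dots,n$ with target $d/(n-1)$. It defines $v'$ and $\Gamma'$, again with $v'=0$ on failure. By (12), $\|\Gamma'-I\|\prec\vartheta$.

Now restart this smaller system at $v^0=(v_2,\dots,v_n)$. Write $H=H(v)$ for the full system. The matrix at the starting point is
$$\Gamma_1=\Gamma+\frac{e^{v_1}}{1-h}\Gamma z_1z_1^*\Gamma .$$
Hence
$$f_j=\frac{h}{n-1}-\frac{|H_{1j}|^2}{1-h},\qquad\sum_{j\ge2}f_j=\frac{(H-H^2)_{11}}{1-h}.$$
Deleting columns $1$ and $j$ shows that $z_j^*Gz_1\prec\sqrt{h/n}$. By (12), $H_{1j}\prec\sqrt{h/n}$, so $\|f\|_\infty\prec h/n$. Also, by (4), (12) and a sum over coordinates,
$$(H-H^2)_{11}^{1/2}\lesssim\|R^{1/2}G_1z_1\|+\|v\|_\infty\|R^{1/2}GZ\|_F\prec\sqrt{\Delta/n}.$$
Thus (14) and uniqueness give $\|v'-v^0\|_\infty\prec1/n$.

The resolvent identity and (5) now give $\|\Gamma_1-\Gamma'\|\prec1/n$ and $b^*(\Gamma_1-\Gamma')b'\prec|b|_\Theta|b'|_\Theta/n$. The latter bound also holds for $\Gamma_1-\Gamma$, because $b^*\Gamma z_1\prec|b|_\Theta/\sqrt n$ by (12). Finally, $H_{11}=h$ is equivalent to $e^{-v_1}=u^*\Gamma_1u$, which gives the formula for $v_1$. ∎

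The norm bound and the fluctuation bounds in Proposition 2 now follow from (5), (12) and Appendix A. It remains to control the expectations.

Write $\mathbb E\Gamma-I=\bar X=\operatorname{diag}(\theta_jt_j)$, where $\|t\|_\infty\prec n^{-1/2}$. Use Lemma 11, and Lemma 8 with $X=\Gamma'-\mathbb E\Gamma'$. For $c,c'$ as in Lemma 8,
$$d\,\mathbb E[v_1(c^*u)(u^*c')]=-d\,\mathbb E[(u^*\bar Xu)(c^*u)(u^*c')]+O_\prec(|b|_\Theta|b'|_\Theta/n).\tag{15}$$
By (12), exchangeability and (2) for $G$,
$$\theta_jt_j=-n\,\mathbb E\big[v_1|e_j^*Gz_1|^2\big]+O_\prec(\theta_j/n).$$
Using (4) and (15), this becomes
$$t_j=\sum_k\pi_{jk}\theta_kt_k+O_\prec(1/n),\qquad\pi_{jk}=\frac{(1-h)d}{\theta_j}\,\mathbb E\big[|u(k)|^2|e_j^*G_1u|^2\big].$$

By (3) for $G$ with $\Lambda=\Theta$,
$$\sum_k\pi_{jk}=\frac{1-h}{\ell}+O_\prec(1/n)\le1+O_\prec(1/n).$$
Rescaling $\pi$ by $1+O_\prec(1/n)$, we may assume that these sums are at most $1$. Phase invariance and Lemma 6(2) give $\pi_{jk}\gtrsim a_k\,\mathbb E|(G_1)_{jj}|^2\gtrsim a_k$.

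The matrix $P_{jk}=\pi_{jk}\theta_k$ therefore satisfies $P_{jk}\gtrsim a_k\theta_k$ and $P_{j0}\gtrsim\sum_ka_k\bar\theta_k$. Its overlaps are bounded below by a constant. By (11), $\operatorname{tr}R(\Gamma-I)=0$ w.o.p., so the convex combination $\sum_j\bar\theta_j\theta_jt_j/\Delta$ is $O(1/n)$. Lemma 9 gives $\|t\|_\infty\prec1/n$. This proves (2), and it shows that both sides of (15) are $O_\prec(|b|_\Theta|b'|_\Theta/n)$.

Finally, (5) and (12) give
$$b^*\Gamma\Lambda\Gamma b=b^*Kb-2\operatorname{Re}\sum_iv_i(b^*Gz_i)(z_i^*Kb)+O_\prec(|b|_\Theta^2/n).$$
By (4) and (7),
$$n(b^*Gz_1)(z_1^*Kb)=(1-h)d\,(b^*G_1u)\big(u^*K_1b-\lambda u^*G_1b\big)+O_\prec(|b|_\Theta^2/\sqrt n).$$
So the sum has expectation $O_\prec(|b|_\Theta^2/n)$ by (15). This proves (3). ∎

## Appendix C: Proof of Theorem 1

Since the claimed bound is uniform in $\alpha$, we may condition on $\tau$. Apply $\Sigma^{-1/2}$ to all vectors and rescale. Then $\|p\|=1$ and $y=\alpha p+A^{1/2}g$, with a new $\alpha$. The matrix $\Sigma$ becomes $I$, and $\hat M^{-1}$ becomes $\Gamma$ w.o.p. Define
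$$\sigma_0^2=p^*Ap,\quad e=\frac{A^{1/2}p}{\sigma_0},\quad B_0=A-\sigma_0^2ee^*,\quad\mu=\frac{\sqrt\ell\,\alpha}{\sigma_0},\quad r^2=\frac{\ell\phi}{\sigma_0^2}.$$
Then $0\preceq B_0\preceq A$, $\sigma_0^2\le\delta$, and
$$\bar P(\alpha,\phi)=\mathbb P\big[|\mu+e^*g|^2>r^2g^*B_0g\big].\tag{16}$$
Restricting to $\operatorname{Re}(\bar\mu e^*g)\ge0$ and using the symmetry $g\to-g$ gives $\bar P(\alpha,\phi)\ge\eta/2$. By A-2, additive errors that are $O(n^{-k})$ for every $k$ can therefore be ignored.

### Case (b)

Here $\Gamma=I+\mathcal S(1)$. In an orthonormal basis beginning with $p$, write the Cholesky factorization $\Gamma/(p^*\Gamma p)=J^*J$, with $J$ upper triangular. Then $Jp=p$ and
$$F(\Gamma^{-1};y)=F(I;\alpha p+JA^{1/2}g).$$
Given $\Gamma$, the detection probability is thus the $\mathcal{CN}(0,JAJ^*)$ measure of the fixed set $\{x:F(I;\alpha p+x)>\phi\}$. Let $P^0$ be its $\mathcal{CN}(0,A)$ measure.

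We may restrict to $\|x\|\le\log n$ and $\|\Gamma-I\|\le n^{-1/2+\varepsilon}$. There the ratio of the two densities is
$$1+L_x(\Gamma-I)+O(n^{-1+3\varepsilon}),$$
where $L_x$ is linear with norm $O(\log^2n)$. Taking expectations gives $P_n=P^0(1+O(n^{-1+3\varepsilon}))$.

The probability $\bar P$ corresponds to $J=\operatorname{diag}(\ell^{-1/2},1,\dots,1)=I+O(1/n)$, so it satisfies the same estimate.

### Case (a)

*Step 1: size of the threshold.* We have $\operatorname{tr}B_0\ge1-\delta$ and $\|B_0\|\le\delta$. By (16) and a Chernoff bound, $\eta\le e^{-r^2/2}+e^{-c_2/\delta}$ for a constant $c_2>0$. Thus A-2 gives $r^2=O(\log n)$ and $r^2\delta\to0$.

*Step 2: reduction to a fixed direction.* Put
$$\gamma=p^*\Gamma p,\qquad w=A^{1/2}\Gamma p,\qquad\chi=\frac{\ell\|w\|^2}{\sigma_0^2},\qquad B=A^{1/2}\Gamma A^{1/2}-\frac{ww^*}{\gamma}\succeq0 .$$
The detection event is $|\alpha\gamma+w^*g|^2>\phi\gamma\,g^*Bg$.

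Note that $|p|_\Theta\le1$ and $|p|_\Theta^2=d\sigma_0^2(1+O(\delta))$. Apply (2) coordinatewise, and (3) with $\Lambda=dA$. Since $\delta(1-\ell)\le2/n$, we obtain
$$\gamma=1+\mathcal S(1),\qquad\chi=1+\mathcal S(1),\qquad w=\sigma_0e+\mathcal S(|p|_\Theta),\qquad B=B_0+\mathcal S(1).$$
For matrices, $\mathcal S$ refers here to the norm $\|X\|_\star=\|X\|_F+|\operatorname{tr}X|$. We also have $\|B-B_0\|\prec\delta\vartheta$ and, by (2) with $b=Ap$, $e^*w/\sigma_0=1+\mathcal S(1)$.

Let $\hat e=w/\|w\|$. Replacing $\Gamma$ by $I$ on a negligible event, we may assume $\gamma,\chi\in[\kappa/2,2]$ and $\operatorname{Re}\hat e^*e\ge0$. The matrix
$$U=I-\frac{(\hat e+e)(\hat e+e)^*}{1+\hat e^*e}+2\hat ee^*$$
is unitary and maps $e$ to $\hat e$.

The vector $\beta=w/\sigma_0-e$ satisfies $\|\beta\|\prec\vartheta$ and $\|\mathbb E\beta\|\prec\vartheta^2$. In Frobenius norm, $U=I+\mathcal U(\beta)+O(\|\beta\|^2)$, where $\mathcal U$ is deterministic, real-linear and bounded independently of $N$. Hence, in the same norm,
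$$U^*BU-B=\mathcal U(\beta)^*B_0+B_0\,\mathcal U(\beta)+O_\prec(\delta\vartheta^2).$$
This matrix has trace zero. As $\delta\vartheta\lesssim n^{-1/2}$ and $\delta\vartheta^2\lesssim1/n$, it is $\mathcal S(1)$.

After the substitution $g\to Ug$, the detection event becomes $|\tilde\mu+e^*g|^2>r^2g^*\tilde Bg$, where
$$\tilde\mu=\frac{\gamma\mu}{\sqrt\chi}=\mu+\mathcal S(|\mu|),\qquad\tilde B=\frac\gamma\chi U^*BU=B_0+\mathcal S(1).\tag{17}$$

*Step 3: expansion with relative error.* If $|\mu|>\log^2n$, this event and the one in (16) both hold w.o.p. So assume $|\mu|\le\log^2n$.

Write $g=\xi e+g'$ with $g'\perp e$, and set
$$m_1=e^*\tilde Be,\qquad m_2=e^*\tilde Bg',\qquad m_3=g'^*\tilde Bg'.$$
By Step 1 and (17), $r^2m_1\le1/2$ w.o.p. The detection event is then $|\xi+c|^2>\varrho$, with
$$c=\frac{\tilde\mu-r^2m_2}{1-r^2m_1},\qquad\varrho=|c|^2+\frac{r^2m_3-|\tilde\mu|^2}{1-r^2m_1}.$$
Here $\varrho\ge0$, because $\xi=-\tilde\mu$ gives no detection. The probability over $\xi$ is $\mathcal Q(|c|^2,\varrho)$, where
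$$\mathcal Q(x,\varrho)=Q_1(\sqrt{2x},\sqrt{2\varrho})=\mathbb P[\Pi_x\ge\Pi'_\varrho]$$
and $\Pi_x,\Pi'_\varrho$ are independent Poisson variables with the indicated means.

Let $\pi_j=\mathbb P[\Pi_x-\Pi'_\varrho=j]$. Then
$$\partial_x\mathcal Q=\pi_{-1},\quad\partial_\varrho\mathcal Q=-\pi_0,\quad\partial_x\pi_j=\pi_{j-1}-\pi_j,\quad\partial_\varrho\pi_j=\pi_{j+1}-\pi_j.$$
For $j\geq0$ we have $\pi_j\le\mathcal Q$ and $\pi_{-j}\le\varrho^j\pi_0$. So all first and second derivatives of $\mathcal Q$ are bounded by $(1+\varrho)^2\mathcal Q$.

Let $(x_0,\varrho_0)$ be the value of $(|c|^2,\varrho)$ obtained from $(\mu,B_0)$. It depends only on $g'$ and is $O_\prec(1)$. For deterministic $X$, every $L^k$ norm of $g'^*Xg'$ and of $e^*Xg'$ is $O(\|X\|_\star)$. By (17) and Taylor's formula, outside negligible events the difference $(|c|^2,\varrho)-(x_0,\varrho_0)$ is $O_\prec(n^{-1/2})$, and its mean given $g'$ is $O_\prec(1/n)$.

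The bound on the first derivatives shows that, w.o.p., $\mathcal Q$ varies by a factor $1+o(1)$ between these two points. A second-order expansion therefore gives, w.o.p. in $g'$,
$$\mathbb P[\text{detection}\mid g']=\mathcal Q(x_0,\varrho_0)\big(1+O(n^{-1+\varepsilon})\big)+O(n^{-k}).$$
Since $\mathbb E\mathcal Q(x_0,\varrho_0)=\bar P(\alpha,\phi)$, the theorem follows. ∎

## Appendix D: Proofs of Corollaries 3 and 4

*Corollary 3.* We repeat Step 3 of Appendix C, with $\nu$ replacing $n$ in the meanings of $\prec$, $\mathcal S$ and w.o.p. We may assume $|\mu|\le\log^2\nu$. Since $1/N\le\delta\le2/\nu$, (17) gives
$$(\tilde\mu,m_1,m_2,m_3)=(\mu,0,0,1)+\mathcal S(1).$$
The detection probability is therefore $\mathcal Q(|\mu|^2,r^2)+O(\nu^{-1+\varepsilon})$.

For spherical speckle, $\tilde\mu$ is multiplied by $\|g\|/\sqrt N=\|g'\|/\sqrt N+O_\prec(1/\nu)$. Since $g^*\tilde Bg\ge1/2$ w.o.p., the last error is absorbed by changing $r$ by $\pm\nu^{-1+\varepsilon}$. The factor $\|g'\|/\sqrt N=1+\mathcal S(1)$ does not depend on $\xi$, so the same expansion applies.

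It remains to replace $\Sigma$ by $C+sI$ for the RTE. By Lemma 6(2), $\theta_j/\bar\theta_j=(1+O(\delta))C_{jj}/s_0$ for some $s_0>0$. Since $\sum_j\theta_j=\sum_jC_{jj}/(C_{jj}+s)$, monotonicity forces $s_0=s(1+O(\delta))$. Hence, up to factors $1+O(\delta)$,
$$\theta_j=\frac{C_{jj}}{C_{jj}+s},\qquad\bar\theta_j=\frac{s}{C_{jj}+s}.$$
The replacement changes $\mu$ and $r$ by such factors. So does passing from $F$ to $T^2$, whose threshold is $O(\delta)$. Integrating over $\tau$ completes the proof. ∎

*Corollary 4.* In the coordinates of Appendix C, (2) and (3) with $\Lambda=R$ give
$$\gamma-p^*\Gamma R\Gamma p=\frac{1-h}{\ell}|p|_\Theta^2+\mathcal S(|p|_\Theta^2).$$
Also $\operatorname{tr}\hat C-\rho N=\sum_ie^{v_i}z_i^*\Sigma z_i$ w.o.p. By Lemmas 6 and 11, this is $(1-h)^{-1}\operatorname{tr}(\Sigma\Theta)(1+O_\prec(n^{-1/2}))$, and
$$\operatorname{tr}\Sigma\Theta=\frac{d\operatorname{tr}C}{\operatorname{tr}\Sigma^{-1}C}(1+O(\delta)).$$
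Thus $\hat\sigma^2/\sigma^2$ and $N\hat f/(f\operatorname{tr}C)$ equal $1+O(\nu^{-1/2+\varepsilon})$ w.o.p.

A union bound makes these estimates, and the fluctuation bounds in (17), hold simultaneously on $\mathcal R$. Given such secondary data, a first-order expansion of $\mathcal Q$ gives the Rice formula with error $O(\nu^{-1/2+\varepsilon})$, for every $\rho\in\mathcal R$ and every bounded $r$. Moreover $f(\hat\rho)=(1+O(\nu^{-1/2+\varepsilon}))\max_{\mathcal R}f$. The result follows because $Q_1(x,y)$ increases with $x$, and $x\,\partial_xQ_1(x,y)$ is bounded for bounded $y$. ∎

## Appendix E: Proof of Proposition 5

*Part 1.* Here $\Sigma=I$, $d=3/2$ and $\ell=1-9/(8n)$. Hence
$$\bar P(0,1)=\frac1{1+\ell}=\frac12+\frac{9}{32n}+O(n^{-2}).$$

Write $\Gamma=I+X$, with $\|X\|\prec n^{-1/2}$. By (11), $\operatorname{tr}X=0$ w.o.p. Unitary invariance then gives $\mathbb EX=O(n^{-k})$.

Let $Y=\frac1n\sum_iu_iu_i^*-I/2$. For a fixed traceless $X$, we have $\mathbb E[uu^*(u^*Xu)]=X/6$. Expanding the RTE equation gives $-X=dY-dX/6+O_\prec(1/n)$, that is, $X=-2Y+O_\prec(1/n)$. Thus $\mathbb E|X_{12}|^2=2/(3n)+o(1/n)$.

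A false alarm is the event $g^*\Xi g>0$, where $\Xi=\Gamma pp^*\Gamma-\gamma\Gamma/2$. We have $\operatorname{tr}\Xi=\gamma X_{11}+|X_{12}|^2$ and $\det\Xi=-\gamma^2\det\Gamma/4$. The conditional probability is
$$\frac12+\frac{\operatorname{tr}\Xi}{2\sqrt{(\operatorname{tr}\Xi)^2-4\det\Xi}}=\frac12+\frac{X_{11}+|X_{12}|^2}{2}+O(\|X\|^3).$$
So $P_n(0,1)=\frac12+\frac1{3n}+o(1/n)$, and the claim follows.

*Part 2.* Here $d=1$. Fix $g,g_1,\dots,g_n$ outside a null set, take $\tau=\tau_i=1$, and let $t\to0$. Constants may depend on these vectors.

Write $\hat C-I/2=\sum_iw_ix_ix_i^*$. The RTE equation gives $\operatorname{tr}\hat C^{-1}=2$, that is, $\det(\hat C-I/2)=1/4$. By the Cauchy–Binet formula, the product of the two largest weights is of order $1/t$. Moreover,
$$w_i=\frac{1}{(n-1)\,x_i^*(\hat C-w_ix_ix_i^*)^{-1}x_i}\lesssim1+\max_{j\ne i}w_j .$$
So the two largest weights are both of order $t^{-1/2}$. It follows that $\det\hat C=\frac12\operatorname{tr}\hat C\asymp t^{-1/2}$ and $\hat C_{12},\hat C_{22}=O(1)$. Hence
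$$F(\hat C;y)=\frac{|\hat C_{22}\,y(1)-\hat C_{12}\,y(2)|^2}{\det\hat C\;|y(2)|^2}=O(t^{-1/2}).$$

For the population matrix, put $\omega=a_2/a_1$ and $\zeta=|g(2)/g(1)|^2$. Then
$$F(\Sigma;y)=\frac1{\omega\zeta},\qquad\theta_2=\mathbb E\frac{\omega\zeta}{1+\omega\zeta},\qquad\omega\theta_2=t\theta_1\le t.$$
Thus $\omega\to0$ and $\theta_2/\omega\to\mathbb E\zeta=\infty$, so $\omega=o(\sqrt t)$. For $\phi_t=1/(\ell\omega)$ we have $\bar P(0,\phi_t)=1/2$, while $F(\hat C;y)/\phi_t\to0$ almost surely. ∎

## References

[1] A. Kammoun, R. Couillet, F. Pascal and M.-S. Alouini, "Optimal design of the adaptive normalized matched filter detector," arXiv:1501.06027, 2015.

[2] E. Conte, M. Lops and G. Ricci, "Asymptotically optimum radar detection in compound-Gaussian clutter," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 31, 1995.

[3] F. Pascal, Y. Chitour and Y. Quek, "Generalized robust shrinkage estimator and its application to STAP detection problem," *IEEE Trans. Signal Process.*, vol. 62, 2014.

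[4] E. Ollila and D. E. Tyler, "Regularized M-estimators of scatter matrix," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[5] R. Couillet and M. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivariate Anal.*, vol. 131, 2014.

[6] R. Couillet, A. Kammoun and F. Pascal, "Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals," *J. Multivariate Anal.*, vol. 143, 2016.

[7] F. Pascal and J.-P. Ovarlez, "Asymptotic properties of the robust ANMF," *Proc. IEEE ICASSP*, 2015.

[8] A. Kammoun, R. Couillet, F. Pascal and M.-S. Alouini, "Convergence and fluctuations of regularized Tyler estimators," arXiv:1504.01252, 2015.

[9] B. D. Robinson, R. Malinas and A. O. Hero, "High-dimensional covariance shrinkage for signal detection," arXiv:2103.11830, 2021.

[10] J. Zhou and J. Xie, "On the asymptotic performance of diagonally loaded detectors for large arrays: To achieve CFAR and optimality," arXiv:2512.15290, 2025.

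[11] T. Zhang, X. Cheng and A. Singer, "Marčenko–Pastur law for Tyler's M-estimator," *J. Multivariate Anal.*, vol. 149, 2016.

[12] J. Goes, G. Lerman and B. Nadler, "Robust sparse covariance estimation by thresholding Tyler's M-estimator," *Ann. Statist.*, vol. 48, 2020.

[13] E. Romanov, G. Kur and B. Nadler, "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," arXiv:2206.10167, 2022.

[14] C. Cheng and A. Montanari, "Dimension free ridge regression," arXiv:2210.08571, 2022.

[15] T. Misiakiewicz and B. Saeed, "A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938, 2024.

[16] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[17] R. L. Dobrushin, "Central limit theorem for nonstationary Markov chains. I," *Theory Probab. Appl.*, vol. 1, 1956.

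[18] L. Erdős, A. Knowles and H.-T. Yau, "Averaging fluctuations in resolvents of random band matrices," *Ann. Henri Poincaré*, vol. 14, 2013.

[19] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electron. Commun. Probab.*, vol. 15, 2010.

[20] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, vol. 23, 2017.
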